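# Polylogarithmic Regret for Stochastic Quadratic and Exp-Concave Teams without a Communication Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a team of agents who repeatedly choose local policies from compact convex sets and incur a common convex loss, drawn independently from a fixed unknown distribution. Each agent observes only its own block of the stochastic gradient. The agents share a clock and know their indices, the policy sets and a bound on the scale of the losses, but they have no communication channel and no shared randomness. We give an algorithm whose expected regret over $T$ rounds is polynomial in $\log T$ and in the number $d$ of parameters. This holds for every linear quadratic Gaussian team, and for every team with exp-concave losses and bounded gradients. No strong-convexity constant appears in the bound. The proof rests on a quantitative counterpart of Radner's theorem: away from the optimum, either some group of agents can improve on its own, or two groups can signal to each other cheaply through their gradients. The degree of the polynomial is a large absolute constant.

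## I. Introduction

The theory of teams, founded by Marschak [1] and Radner [2], asks how agents with a common cost and different information should act. Radner showed that, for a convex differentiable cost and under regularity conditions, a policy that no single agent can improve is optimal. Witsenhausen [3] and Ho and Chu [4] later showed how much depends on whether decisions can carry information between agents. In all of this work the model is known.

Kjellqvist and Gattami [5] asked whether a team can *learn* its optimal policy. For linear quadratic teams in which each agent sees its own partial gradient, they bounded the regret of online gradient descent by $O(\lambda^{-1}\log T)$, where $\lambda$ is a known lower bound on the strong convexity of the expected cost.

This constant is small when agents have similar measurements and similar effects on the output, and it can be zero. A centralized learner is unaffected, since second-order methods have regret $O(d\log T)$ without strong convexity [6]. However, those methods couple all coordinates through a matrix that no agent can form. To our knowledge, the best decentralized guarantee that is uniform in $\lambda$ has been the $O(\sqrt T)$ bound for general convex losses [7]. Is the gap between $\log T$ and $\sqrt T$ the price of decentralization?

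We show that for independent, identically distributed losses it is not. Our contributions are:

- We give an algorithm with partial-gradient feedback and expected regret $\mathrm{poly}(d,\log T)$, times a known scale of the losses. It covers all linear quadratic Gaussian teams with bounded gains, and all exp-concave losses with bounded subgradients, smooth or not. It also gives intermediate rates under weaker variance conditions.
- We prove a quantitative counterpart of Radner's theorem for any convex cost on a product set. It shows that a usable signalling channel exists whenever the team needs one, so no connectivity assumption is required.
- We exhibit a two-agent quadratic team on which online gradient descent has regret $\Omega(\sqrt T)$ for every deterministic non-increasing step-size sequence.

The degree of our polynomial is in the hundreds. The result concerns what the information structure permits, and gradient descent remains preferable for well-conditioned problems.

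### A. Outline

Section II gives background and Section III states the problem. Section IV proves the structural results. Section V presents the algorithm and the regret bound. Section VI contains the example, and Section VII concludes.

## II. Preliminaries

### A. Notation

Vectors have one block per agent. For a set $A$ of agents, $\theta_A$ collects the blocks of $\theta$ that belong to $A$, and $(u,\theta_{-A})$ is $\theta$ with these blocks replaced by $u$. A vector is *supported on* $A$ if its other blocks vanish. Vector norms are Euclidean. From here on, $O(\cdot)$ hides only absolute constants.

### B. Online Convex Optimization

A function $l$ is *$\alpha$-exp-concave* if $e^{-\alpha l}$ is concave. The squared norm of an affine map is $1/(2M)$-exp-concave on any convex set where it is at most $M$. We use the following result of Hazan, Agarwal and Kale [6]. On a compact convex subset of $\mathbb R^d$, there is a centralized online algorithm whose regret on any $T$ losses that are $\alpha$-exp-concave is at most
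$$\alpha^{-1}d\,(1+\log(T+1)).\tag{1}$$

Centralized rates between $\log T$ and $\sqrt T$ are known under Bernstein conditions [8]. Qiu, Zhang and Wan [9] recently obtained polylogarithmic regret for decentralized exp-concave optimization. Their losses may be adversarial, but each agent holds the whole decision vector and exchanges messages over a given network.

### C. Signalling and Interaction Tests

Sending messages through actions is established practice in multi-player bandits [10] and decentralized control [11]. There the model supplies the channel. Here it is unknown, may be absent, and may be usable only by groups acting together.

We borrow four ideas:

- modular sums, from Körner and Marton [12] and compute-and-forward [13];
- the heavy–light decomposition of trees [14];
- widening a Gaussian while it stays in an acceptable region, from Gaussian adaptation [15];
- detecting interacting variables by mixed differences, from differential grouping [16].

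### D. Stochastic Team Decision Theory

A linear quadratic Gaussian (LQG) team has loss $l_t(K)=\|z_t\|^2$, where
$$z_t=Hx_t+Du_t,\qquad u_i^t=K_iy_i^t,\qquad y_i^t=C_ix_t+v_i^t,\tag{2}$$
and the pairs $(x_t,v_t)$ are i.i.d. centred Gaussian. As in [5], gains have operator norm at most $b_K$, and agent $i$ observes the partial gradient $2[D^\top]_iz_t(y_i^t)^\top$. When $D^\top D\succ0$, linear policies are optimal among all decentralized policies [2]. We impose no rank condition on any matrix.

## III. Problem Formulation

In round $t$, agent $i\in\{1,\dots,N\}$ chooses $\theta_i^t$ in a compact convex set $\mathcal K_i\subset\mathbb R^{d_i}$ with nonempty interior. Put $\mathcal K=\prod_i\mathcal K_i$ and $d=\sum_id_i$. The team incurs $l_t(\theta^t)$, where $l_t$ is a random convex function with subgradient map $g_t$, and the pairs $(l_t,g_t)$ are i.i.d. **Agent $i$ observes only the $i$th block of $g_t(\theta^t)$.**

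Write $J=\mathbb El_t$, $\nabla J=\mathbb Eg_t$ and $\Delta=J-\min_{\mathcal K}J$. The regret against the optimal policy and the regret in hindsight are
$$R(T)=\sum_{t=1}^T\Delta(\theta^t),\qquad \tilde R(T)=\sum_{t=1}^Tl_t(\theta^t)-\min_{\theta\in\mathcal K}\sum_{t=1}^Tl_t(\theta).$$

**Assumption III.1.** There are $\sigma>0$ and $\epsilon_0\ge0$ with the following property. For $a,b\in\mathcal K$, let $Z=\langle g_t(a),b-a\rangle$ and $\mathcal B=J(b)-J(a)-\mathbb EZ$. Then $|\mathbb EZ|\le\sigma$ and
$$\log\mathbb E\,e^{s(Z-\mathbb EZ)}\le\sigma s^2(\mathcal B+\epsilon_0)\qquad\text{for }|s|\le1/\sigma.$$

The assumption allows flat directions, provided the noise along them is small. The agents know $T$, $\sigma$, $\epsilon_0$, the sets $\mathcal K_i$, their own indices and the round number. They may randomize privately.

**Conventions.** Dividing the losses by $\sigma$, we take $\sigma=1$ in the algorithm and its analysis. By John's theorem, each agent can change coordinates affinely so that $\mathcal K_i$ lies between the centred balls of radii $1$ and $d_i$. Then $\Delta\le1$ and $J$ is $1$-Lipschitz on $\mathcal K$. We set $J=+\infty$ outside $\mathcal K$.

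Let $P$ be the least power of two above $c_0d\log(eT)$, where $c_0$ is a sufficiently large absolute constant. Thus $N\le d\le P$, and $e^{-P/4}\le P^{-k}/T$ for each fixed exponent $k$ used below.

## IV. Properties of Convex Team Decisions

We first identify teams that satisfy the assumption.

**Proposition IV.1.** *Assumption III.1 holds in each of the following cases, where conditions on $Z$ are required for all $a,b\in\mathcal K$.*

*(a) The team is LQG and $J\le b_l$ on $\mathcal K$. Take $\sigma=20b_l$ and $\epsilon_0=0$.*

*(b) The losses are $\alpha$-exp-concave and $|Z|\le G$. Take $\sigma=4\max\{G,1/\alpha\}$ and $\epsilon_0=0$.*

*(c) $|Z|\le1$ and $\operatorname{Var}Z\le M\mathcal B^r$, with $M\ge2$ and $r\in[0,1]$. Take any $\epsilon_0\in(0,1]$ and $\sigma=M\epsilon_0^{r-1}$.*

*Proof.* (a) Let $z,z'$ be the outputs under $a,b$. Then $Z=2\langle z,z'-z\rangle$ and $\mathcal B=\mathbb E\|z'-z\|^2\le4b_l$, so $|\mathbb EZ|\le4b_l$. Centred Gaussian vectors satisfy $\mathbb E\|z\|^4\le3(\mathbb E\|z\|^2)^2$, so $\operatorname{Var}Z\le12b_l\mathcal B$.

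Diagonalize $Z-\mathbb EZ=\sum_k\lambda_k(\xi_k^2-1)$ with independent standard normal $\xi_k$. Since $2\sum_k\lambda_k^2=\operatorname{Var}Z$, we have $|\lambda_k|\le5b_l$. For $|s|\le1/\sigma$ we therefore have $|s\lambda_k|\le1/4$, and the log moment generating function is at most $2s^2\sum_k\lambda_k^2=s^2\operatorname{Var}Z$.

In (b) and (c) we have $|s(Z-\mathbb EZ)|\le1$, so the bound $s^2\operatorname{Var}Z$ holds again. In (b), put $\alpha'=4/\sigma$. Concavity of $e^{-\alpha'l_t}$ gives
$$l_t(b)-l_t(a)\ge-\tfrac1{\alpha'}\log(1-\alpha'Z)\ge Z+\alpha'Z^2/4,$$
so $\mathbb EZ^2\le\sigma\mathcal B$. In (c), use $\mathcal B^r\le\epsilon_0^{r-1}(\mathcal B+\epsilon_0)$. ∎

Radner's theorem is not stable under approximation. In a narrow valley, every agent can be almost optimal while the team is far from optimal. We show that this situation can always be detected by sampling.

Fix an *anchor* $\theta\in\mathcal K$, a level $\tau>0$ and a partition of the agents into groups $A$. Define
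$$f(q)=J(q)-J(\theta),\qquad f_A(q_A)=J(q_A,\theta_{-A})-J(\theta),\qquad\psi(x)=\min\{1,\max\{0,x/\tau\}\},$$
and put
$$\rho=P^{-5},\quad\kappa=P^{-17},\quad\beta=P^{-20},\quad\gamma=P^{-26},\quad\delta=P^{-64}.$$

**Definition IV.2.** Let $L_A$ be invertible, let $\xi_A$ be standard normal, and put
$$\Phi_A(a)=\mathbb E\,\psi\big(f_A(\mu_A+L_A(a+\xi_A))\big).$$
The Gaussian $\mathcal N(\mu_A,L_AL_A^\top)$ is *fitted* if
$$\Phi_A(0)\le\kappa,\qquad\|\nabla\Phi_A(0)\|\le\gamma,\qquad\nabla^2\Phi_A(0)\succeq\beta I.$$
A point $q$ is *revealing* if at least one of the following holds:

- **(R1)** $f_A(q_A)<-\delta\tau$ for some $A$.
- **(R2)** $f_A(q_A)>\tau$ for at most one $A$, and $\big|\min\{f(q),\tau\}-\min\{\sum_Af_A(q_A),\tau\}\big|>\delta\tau$.

Case (R1) is an improvement by one group. Case (R2) is an interaction between groups.

**Theorem IV.3 (Improve or Interact).** *Let the $q_A$ be drawn independently from fitted Gaussians. If $\Delta(\theta)\ge2P^{32}\tau$, then $q$ is revealing with probability greater than $\delta$.*

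The idea is that, without interaction, the groups' smoothed local minima combine into a joint one. Convexity forbids this far from the optimum.

*Proof.* Suppose the probability is at most $\delta$. Write $q=\mu+L\xi$ with $L$ block diagonal, and let $\mathbb E_a$ denote expectation under $\xi\sim\mathcal N(a,I)$. Put $\psi_A=\psi(f_A(q_A))$ and $\Phi(a)=\sum_A\Phi_A(a_A)$.

*Step 1: $\Phi$ rises on a small sphere.* For a unit vector $e$, let $\zeta=\langle e,\xi_A\rangle$ and $\phi(t)=\Phi_A(te)$. With $\mathrm{He}_k$ the Hermite polynomials,
$$\phi^{(k)}(t)=\mathbb E_0\big[\psi_A\,\mathrm{He}_k(\zeta-t)\,e^{t\zeta-t^2/2}\big].\tag{3}$$
Let $|t|\le\rho$ and $k\le3$. By Cauchy–Schwarz, the event $|\zeta|>\sqrt P$ contributes $O(e^{-P/4})$. On its complement the exponential is at most $3/2$. Hence $\phi(t)\le2\kappa$ and $|\phi'''(t)|=O(P^{3/2}\kappa)$. For $\|a\|=\rho$, Taylor's theorem gives
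$$\Phi(a)-\Phi(0)\ge\tfrac12\beta\rho^2-\gamma\sqrt N\rho-O(P^{3/2}\kappa\rho^3)\ge\tfrac14P^{-30}.\tag{4}$$

*Step 2: $\Phi$ approximates the joint quantity.* Let $S=\sum_A\psi_A$, and let $Q$ be the sum of $\psi_A\psi_B$ over unordered pairs of distinct groups. Bonferroni's inequality gives $S\le1+Q$. We claim that
$$|\psi(f(q))-S|\le N\,\mathbf 1\{q\text{ revealing}\}+2Q+(N+1)\delta.\tag{5}$$
This is clear if $q$ is revealing. If two of the $f_A$ exceed $\tau$, then $Q\ge1$ and the left side is at most $S\le2Q$. In the remaining case,
$$\Big|\psi(f)-\psi\Big(\sum_Af_A\Big)\Big|\le\delta,\qquad\Big|\psi\Big(\sum_Af_A\Big)-\min\{1,S\}\Big|\le N\delta,$$
because (R2) and (R1) fail. Since $S-\min\{1,S\}\le Q$, the claim follows.

Let $\|a\|\le\rho$. By independence, $2\mathbb E_aQ\le\Phi(a)^2\le4P^{-32}$. By Cauchy–Schwarz, the probability of a revealing point under $\mathbb E_a$ is at most $(e^{\|a\|^2}\delta)^{1/2}\le2P^{-32}$. Thus (5) gives $|\mathbb E_a\psi(f)-\Phi(a)|\le3P^{-31}$. Together with (4),
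$$\mathbb E_a\psi(f)\ge\mathbb E_0\psi(f)+\tfrac15P^{-30}\qquad\text{whenever }\|a\|=\rho.\tag{6}$$

*Step 3: the optimum is not too far away.* Let $\theta^\star$ minimize $J$ and put $w=L^{-1}(\theta^\star-\mu)$. For $s\in[0,1)$, let
$$q_s=(1-s)q+s\theta^\star=\mu+L(sw+(1-s)\xi).$$
By convexity,
$$f(q_s)\le(1-s)f(q)-s\Delta(\theta)\le f(q).\tag{7}$$
The density of $\mathcal N(sw,(1-s)^2I)$ is at most $(1-s)^{-d}$ times that of $\mathcal N(sw,I)$, so their total variation distance is at most $sd$. Therefore
$$\mathbb E_{sw}\psi(f)\le\mathbb E_0\psi(f)+sd.$$
By (6), no $s\le s_0:=P^{-32}$ satisfies $\|sw\|=\rho$. Hence $\|s_0w\|<\rho$.

*Step 4: contradiction.* The laws of $q_{s_0}$ and $q$ are within $s_0d+\rho\le0.1$ in total variation. Since $\mathbb E_0\psi(f)\le0.1$, we have $f(q)<\tau$ with probability at least $0.9$. On this event (7) gives $f(q_{s_0})\le-\tau$. Consequently $f(q)\le-\tau$ with probability at least $0.8$.

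Also, $\max_Af_A\le\tau$ with probability at least $1-N\kappa\ge0.9$. A point with both properties is revealing, since otherwise $f(q)\ge-(N+1)\delta\tau$. So $q$ is revealing with probability at least $0.7$, a contradiction. ∎

Each group can find a fitted Gaussian from its own function $f_A$. The proof is in the Appendix.

**Lemma IV.4.** *Let $\tau\ge e^{-P/2}$. Suppose we are given a point of $\mathcal K_A=\prod_{i\in A}\mathcal K_i$ within $Pe^{-P}$ of $\theta_A$, and an oracle for $\psi\circ f_A$ with error at most $\delta$. Then $P^{O(1)}$ queries yield a fitted Gaussian, except with probability $P^{O(1)}e^{-P}$.*

## V. Learning Optimal Team Decisions

Our main result concerns Algorithm 1, given in Section V-D. The algorithm plays only policies in $\mathcal K$.

**Theorem V.1 (Partial-Gradient Feedback).** *There is an absolute constant $c$ such that, in the i.i.d. model of Section III and under Assumption III.1, Algorithm 1 satisfies*
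$$\mathbb E[R(T)]\le\sigma\,(c\,d\log(eT))^c+\epsilon_0T.$$

**Corollary V.2.** *Let $\Lambda=(c\,d\log(eT))^c$ for a sufficiently large absolute constant $c$. In the three cases of Proposition IV.1, with the constants appearing there known to the agents:*

*(a) For LQG teams, $\mathbb E[R(T)]$ and $\mathbb E[\tilde R(T)]$ are at most $b_l\Lambda$.*

*(b) For exp-concave teams, both are at most $\max\{G,1/\alpha\}\Lambda$.*

*(c) Under the variance condition, $\mathbb E[R(T)]\le M\Lambda\,T^{(1-r)/(2-r)}$.*

The proof needs three tools: a way to measure cost differences, a way to communicate, and a cheap test for interaction. Put
$$U=P^{220},\qquad\nu=P^{111},\qquad\Theta=P^{117}.$$
These are the regret budget, the noise level and the detection threshold of one measurement.

### A. Measuring Cost Differences

Let $b,b+v\in\mathcal K$, with $v$ supported on $A$. In a *sweep* of length $n$ from $b$ along $v$, the team plays $b+\frac knv$ for $k=1,\dots,n$. Each $i\in A$ sums the inner products of its observed gradients with $v_i$, obtaining a number $X_i$. Let $X=\sum_{i\in A}X_i$.

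The sweep is *admissible* if
$$n\Delta(b)\le6U,\qquad n\Delta(b+v)\le6U,\qquad n\epsilon_0\le U.$$
It is *accurate* if $|X-n(J(b+v)-J(b))|\le\nu/2$.

**Lemma V.3.** *An admissible sweep incurs regret at most $6U$. Conditionally on the past, it is accurate with probability at least $1-2e^{-P}$.*

*Proof.* The regret bound follows from convexity. Put $a_k=b+\frac knv$ and $h_k=\langle\nabla J(a_k),v\rangle$. Then
$$h_{k-1}\le n(J(a_k)-J(a_{k-1}))\le h_k,\qquad h_n-h_0\le2.$$
Hence $\mathbb EX=\sum_{k=1}^nh_k$ is within $2$ of $n(J(b+v)-J(b))$. The total variation of $J$ on the segment is at most $12U/n$, so also $\sum_{k=1}^n|h_k|\le2+12U$.

Apply Assumption III.1 from $a_k$ to the farther endpoint of the segment. The displacement is a multiple of $v$ with coefficient of modulus in $[1/2,1]$, and $\mathcal B\le6U/n+|h_k|$. For $|s|\le1/2$ we obtain
$$\log\mathbb Ee^{s(X-\mathbb EX)}\le4s^2\sum_{k=1}^n(6U/n+|h_k|+\epsilon_0)\le80Us^2.$$
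Taking $s=\pm\sqrt{P/U}$ gives $|X-\mathbb EX|\le81\sqrt{PU}\le\nu/2-2$, except with probability $2e^{-P}$. ∎

Until Section V-E, we assume that all admissible sweeps are accurate.

If the members of $A$ can exchange bits, each announces $X_i$ rounded to an integer modulo $16U$. The sum of the announcements, represented in $[-8U,8U)$, is the *reading* $\hat X$. It is within $\nu$ of $n(J(b+v)-J(b))$.

### B. Communicating within a Coalition

A *link* between disjoint groups $A$ and $B$ consists of a base point $b$, vectors $v_A,v_B$ supported on the two groups, and a length $n$. We require that:

- the sweeps of $A$ along $v_A$ from $b$ and from $b+v_B$ are admissible;
- $A$ has stored readings $\hat X^0,\hat X^1$ of these sweeps, with $|\hat X^1-\hat X^0|\ge\Theta/2$;
- the same holds with $A$ and $B$ exchanged.

To send a bit $\iota$, group $B$ adds $\iota v_B$ to $b$ while $A$ sweeps. One designated member of $A$ subtracts $\hat X^0$ from its $X_i$, and all members divide by $\hat X^1-\hat X^0$. They now hold *shares* whose sum is within $4\nu/\Theta=4P^{-6}$ of $\iota$.

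By sending binary digits and weighting the shares, $B$ can *transmit* any multiple of $P^{-4}$ in $[0,1)$ with the same error. An individual share may be uninformative, so the receiving group still has to add its shares.

A *coalition* is defined recursively. A single agent is a coalition and is its own leader. If a link joins subsets of two disjoint coalitions $A,B$ with $|A|\ge|B|$, then $A\cup B$ is a coalition, led by the leader of $A$. Ties are broken by index, and all members know the resulting tree. When the link is used, receivers outside the linked subset take share zero.

**Lemma V.4.** *Any member of a coalition can send a bit to all other members using $O(N^2\log P)$ admissible sweeps. The same holds across two coalitions joined by a link, even if neither knows the other's tree.*

*Proof.* We define two routines. In GATHER, each member holds a real number and the leader learns their sum modulo $1$, approximately. In SPREAD, the leader sends a digit $x\in\{0,\dots,P^2-1\}$ to all members, exactly. Both are trivial for one agent.

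GATHER on $A\cup B$:

1. Run GATHER on $B$.
2. The leader of $B$ rounds the result to a multiple of $P^{-4}$ modulo $1$, and announces it by two runs of SPREAD on $B$.
3. $B$ transmits this number to $A$, whose members add their shares to their inputs.
4. Run GATHER on $A$.

SPREAD on $A\cup B$:

1. Run SPREAD on $A$.
2. $A$ transmits $xP^{-2}$ to $B$.
3. Run GATHER on the shares in $B$, and round to a multiple of $P^{-2}$ modulo $1$.
4. Run SPREAD on $B$.

We show by joint induction that, on $m$ agents, GATHER has error at most $(m-1)P^{-4}$ and SPREAD is exact. Each union adds error at most $P^{-4}/2+4P^{-6}\le P^{-4}$ to GATHER. The error before rounding in SPREAD is at most $NP^{-4}<P^{-2}/2$, so the digit is recovered.

Let $t(\cdot)$ be the larger of the two routines' numbers of transmissions. Each routine calls the larger part only once, so
$$t(A\cup B)\le t(A)+3t(B)+1.$$
Since $|A|^2+3|B|^2\le(|A|+|B|)^2$, induction gives $t\le m^2-1$. Each transmission takes $4\log_2P$ sweeps.

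To announce a bit $\iota$, its owner enters $\iota/2$ into GATHER and the others enter zero. The leader then spreads the result. To reach a second coalition, transmit $\iota/2$ over the link, then gather and spread there. ∎

### C. Testing for Interaction

The algorithm runs in stages indexed by $\epsilon=1,\frac12,\frac14,\dots$, with $\epsilon\ge\max\{\epsilon_0,1/T\}$. In stage $\epsilon$, put
$$\tau=P^{-33}\epsilon,\qquad\omega=\Theta\epsilon/U=P^{-6}\delta\tau,\qquad[x]=\min\{x,\epsilon/2\}.$$

A coalition runs COMPARE$(b,b',v)$ as follows. For $n=1,2,4,\dots,U/\epsilon$, it sweeps along $v$ from $b$ and from $b'$, obtaining readings $\hat X,\hat X'$.

- If $|\hat X'-\hat X|\ge\Theta$, it *declares a link* and stops.
- Otherwise, if $\hat X\ge U$, it stops.

The output is $\hat h=\hat X/n$ for the last $n$ used.

**Lemma V.5.** *Suppose $\Delta(b),\Delta(b')\le2\epsilon$ and $b+v,b'+v\in\mathcal K$. Put $h=J(b+v)-J(b)$ and $h'=J(b'+v)-J(b')$. Then all sweeps in COMPARE are admissible, and no link is declared if $b=b'$. If no link is declared, then $[h]$, $[h']$ and $[\hat h]$ are within $2\omega$ of each other.*

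*Proof.* Sweeps of length one are admissible. If the routine continues from $n$ to $2n$, then $nh,nh'\le U+\Theta+\nu\le2U$. Hence $2n\Delta(b+v)\le2U+4U$, and likewise for $b'$. If $b=b'$, the readings differ by at most $2\nu<\Theta$.

Suppose no link is declared. If the last reading has $\hat X\ge U$, then $h,h',\hat h\ge(U-\Theta-\nu)/n\ge\epsilon/2$. Otherwise $n=U/\epsilon$, and the three numbers differ by at most $(\Theta+2\nu)/n\le2\omega$. ∎

Fix a minimal $e^{-P}$-net inside each $\mathcal K_i$. Its points can be named with $O(P^2)$ bits, and rounding all blocks to the nets changes $J$ by at most $\omega$.

To *evaluate* $q_A\in\mathcal K_A$, the leader announces its rounded version. Let $v_A$, supported on $A$, be the displacement from the anchor to this rounded point. The coalition runs COMPARE$(\theta,\theta,v_A)$. If $\Delta(\theta)\le2\epsilon$, the output $\hat f_A$ satisfies
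$$\big|[\hat f_A]-[f_A(q_A)]\big|\le3\omega.\tag{8}$$
Outside $\mathcal K_A$, the leader knows that $\psi\circ f_A=1$. This provides the oracle of Lemma IV.4. Its starting point is obtained by having the members announce their rounded anchors.

### D. The Algorithm

---

**Algorithm 1: Learning by forming coalitions**

Start with anchor $\theta=0$ and singleton coalitions. In each stage $\epsilon$, repeat the following iteration $P^{164}$ times.

1. **Fit.** One at a time, the coalitions compute fitted Gaussians by Lemma IV.

2. **Draw.** Each leader draws $q_A$ from its Gaussian. If $q_A\notin\mathcal K_A$, the coalition takes no turn and makes no move in this iteration. The others evaluate their points, one at a time, obtaining $v_A$ and $\hat f_A$. Call $A$ *cheap* if $\hat f_A\le2\tau$.

3. **Test.** There are $2N$ turns. The coalition led by agent $i$ owns turn $i$ if it is cheap, and turn $N+i$ otherwise. Put $b_0=\theta$. In turn $k$, the owner $A$ runs COMPARE$(b_{j-1},b_j,v_A)$ for each $1\le j<k$. If $A$ is cheap and declares no link, it *accepts*, and $b_k=b_{k-1}+v_A$. In all other cases, $b_k=b_{k-1}$.

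4. **Reply.** For each $j<k$ and each $n=1,2,4,\dots,U/\epsilon$, the owner $B$ of turn $j$, if it accepted, makes two sweeps of length $n$ from $b_{j-1}$ along $v_B$. During the second, the owner $A$ of turn $k$ adds $v_A$ exactly when it declared a link at this $j$ and $n$. If the readings differ by at least $\Theta/2$, then $B$ records a link.

5. **Move.** Each coalition with $\hat f_A\le-\delta\tau/2$ adds $v_A/N$ to the anchor.

6. **Merge.** Process the pairs $(j,k)$ in a fixed order. If a pair carries a link whose ends lie in different current coalitions, these exchange their trees and their lists of links, and unite.

After the last stage, play the anchor in every round.

---

An agent cannot see what other coalitions are doing, so the algorithm follows a fixed timetable. Time is divided into *slots*. Each slot has a base point, either the anchor or some $b_j$. Every agent knows its own block of that point and plays it by default. A slot of stage $\epsilon$ lasts $U/\epsilon$ rounds and contains at most one sweep, placed at its start. Every potential leader, turn and loop receives its maximal number of slots, whether or not it uses them.

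Messages are sent in *frames*. A frame has one slot for each pair $(j,k)$ of each iteration whose Step 4 is complete. That slot has the base point $b_{j-1}$ and the slot length of that iteration, and it is reserved for the corresponding link, if one exists. Thus every link can be used once per frame, under the conditions in which it was found, and different links do not interfere. By Lemma V.4, each exchange above fits in a fixed number $P^{O(1)}$ of frames.

There are $P^{O(1)}$ iterations, so a frame has $P^{O(1)}$ slots, and so does the whole timetable.

**Lemma V.6.** *Suppose an iteration starts with $\Delta(\theta)\le\epsilon$. Then:*

*(i) $\Delta(b_k)\le2\epsilon$ for every $k$, and all sweeps are admissible.*

*(ii) If a link is declared, the number of coalitions decreases.*

*(iii) $J(\theta)$ does not increase. If a coalition moves, it decreases by at least $\delta\tau/(4N)$.*

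*(iv) If $q$ is revealing, a coalition moves or a link is declared.*

*Proof.* (i) We use induction on $k$. For the owner $A$ of turn $k$, put $I_A=J(b_{k-1}+v_A)-J(b_{k-1})$. If $A$ declares no link, apply Lemma V.5 to its evaluation and to its $k-1$ comparisons. This gives
$$\big|[I_A]-[\hat f_A]\big|\le4N\omega.\tag{9}$$
An accepting coalition therefore has $I_A\le3\tau$. Hence $\Delta(b_k)\le\epsilon+3N\tau\le2\epsilon$, and Lemma V.5 applies throughout Step 3.

A sweep in Step 4 either joins $b_{j-1}$ to $b_j$, or joins the endpoints of two admissible sweeps of the same length. It is admissible in both cases. Sweeps in frames are admissible by the definition of a link.

(ii) A declaration at $(j,k)$ requires $b_j\ne b_{j-1}$, so turn $j$ has an accepting owner $B\ne A$. With $b=b_{j-1}$, the differences of the readings of $A$ and of $B$ both estimate
$$n\big(J(b+v_A+v_B)-J(b+v_A)-J(b+v_B)+J(b)\big)$$
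to within $2\nu$. So the readings of $B$ differ by at least $\Theta-4\nu\ge\Theta/2$. Without a declaration, they differ by at most $2\nu$. Both sides therefore agree on which links exist, and Step 6 performs at least one union.

(iii) A moving coalition has $J(\theta+v_A)\le J(\theta)-\delta\tau/4$. The new anchor is a convex combination of $\theta$ and these points $\theta+v_A$, each of the latter having weight $1/N$.

(iv) Suppose there is no move and no declaration. By (8), (R1) fails. If $q\notin\mathcal K$, both minima in (R2) equal $\tau$, so (R2) fails too.

It remains to consider $q\in\mathcal K$ with at most one $f_A$ above $\tau$. Then at most one coalition is not cheap, and its turn comes last. All others accept. The increments $I_A$ telescope, so $|\sum_AI_A-f(q)|\le\omega$.

If all coalitions are cheap, (8) and (9) give $|f-\sum_Af_A|\le8N^2\omega\le\delta\tau$. Otherwise the exceptional coalition has $I_A,f_A\ge2\tau-4N\omega$, and every other one has $I_B,f_B\ge-\delta\tau$. Then $f$ and $\sum_Af_A$ both exceed $\tau$. In either case (R2) fails. ∎

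### E. Regret Analysis

*Proof of Theorem V.1.* Since $\Delta\ge0$, we may analyse the whole timetable even if it extends beyond round $T$.

We consider three kinds of *failure*:

- an admissible sweep is inaccurate;
- the procedure of Lemma IV.4 fails;
- a stage has fewer than $P^{100}/2$ lucky iterations.

Here an iteration is *lucky* if its draw $q$ is revealing, or its anchor has $\Delta(\theta)\le\epsilon/2$, or a failure occurred before the draw.

Since $\epsilon/2\ge2P^{32}\tau$, Theorem IV.3 shows that each iteration is lucky with conditional probability at least $\delta$. The number of lucky iterations in a stage thus dominates a binomial variable with mean $P^{100}$. A Chernoff bound, Lemmas IV.4 and V.3, and a union bound over the first failure show that the probability of any failure is at most $P^{O(1)}e^{-P}\le1/T$. An agent that receives an invalid instruction plays an arbitrary feasible point. Failures therefore contribute at most $1$ to the expected regret.

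Suppose there is no failure, and a stage starts with $\Delta(\theta)\le\epsilon$, as the first stage does. By Lemma V.6, at most $4N\epsilon/(\delta\tau)\le4P^{98}$ of its iterations contain a move, and fewer than $N$ contain a declaration. So fewer than $P^{100}/2$ draws are revealing. Some iteration must then have $\Delta(\theta)\le\epsilon/2$. Since $J(\theta)$ never increases, the next stage starts as required.

Each slot incurs regret at most $2U$ at its base point and $6U$ in its sweep. The timetable therefore costs $P^{O(1)}$ in total. Afterwards $\Delta(\theta)\le\max\{\epsilon_0,1/T\}$, which adds at most $\epsilon_0T+1$. Restoring the scale $\sigma$ proves the theorem. ∎

*Proof of Corollary V.2.* The bounds on $R(T)$ follow from Proposition IV.1, with $\epsilon_0=T^{-1/(2-r)}$ in case (c). For the regret in hindsight, note that
$$\mathbb E\tilde R(T)-\mathbb ER(T)=T\min J-\mathbb E\min_\theta\sum_tl_t(\theta).$$
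The algorithm behind (1) has expected total loss at least $T\min J$. So in case (b) this difference is at most (1).

In case (a), let $\bar l_t=\max_{\mathcal K}l_t$. The output is affine in $\theta$, and $\|\theta\|_1\le d^{3/2}$ on $\mathcal K$. Hence, with $e_k$ the coordinate vectors,
$$\bar l_t\le9d^3\Big(l_t(0)+\sum_{k=1}^dl_t(e_k)\Big).$$
The bracket is the squared norm of a centred Gaussian vector and has mean at most $2db_l$. It follows that $\mathbb E\exp(\bar l_t/(72d^4b_l))\le\sqrt2$.

Put $M=144d^4b_l\log(eT)$. The losses $l_t\mathbf 1\{\bar l_t\le M\}$ are i.i.d., $1/(2M)$-exp-concave and no larger than $l_t$. This truncation lowers $T\min J$ by $O(d^4b_l)$. Applying (1) to the truncated losses bounds the difference by $O(b_ld^5\log^2(eT))$. ∎

## VI. Example

Retuning the gradient method of [5] does not give such a bound. Take two agents with $\mathcal K_i=[-1,1]$ and
$$l_t(\theta)=(\theta_1-\theta_2+w_t)^2+\lambda(\theta_1+\theta_2-1)^2,\qquad\lambda=T^{-1/2},$$
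where $w_t=\pm3$ with equal probability. These losses are $1/68$-exp-concave with bounded gradients, so Algorithm 1 has regret $(\log T)^{O(1)}$ as $T\to\infty$.

**Proposition VI.1.** *On this team, projected online gradient descent started at $0$, with any deterministic non-increasing step sizes $\eta_t>0$, has $\mathbb E[R(T)]=\Omega(\sqrt T)$.*

*Proof.* Let $T\ge144$, $a=\theta_1-\theta_2$ and $m=\theta_1+\theta_2$, so that $\Delta=a^2+\lambda(m-1)^2$. Before projection, a step gives
$$a'=a-4\eta(a+w),\qquad m'=m-4\eta\lambda(m-1).$$
Every step with $\eta\ge2$ ends at the corner $\pm(1,-1)$ determined by $w$, so we may assume $\eta_t\le2$.

Projection does not increase $|m|$. With $S_t=\sum_{s<t}\eta_s$, we get $|m_t|\le12\lambda S_t$. If $S_T\le\sqrt T/24$, then $|m_t|\le1/2$ throughout and $R(T)\ge\sqrt T/4$.

Otherwise let $n$ be the last time with $S_n\le\sqrt T/24$, and put $\phi(a)=\min\{a^2,1\}$. For $t<n$, an active projection forces $|a_{t+1}|\ge3/2$, so $\phi(a_{t+1})\ge\phi(a')$ in all cases. One of the two values of $a'$ has modulus at least $12\eta$, so $\mathbb E\phi(a')\ge\eta^2/32$. For $\eta\le1/164$ we also have
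$$\mathbb E\phi(a')\ge(1-164\eta)\phi(a)+\eta^2/32.$$
For $|a|\le1/2$ this follows from $\mathbb E\phi(a')=(1-4\eta)^2a^2+144\eta^2$. For $|a|>1/2$ it follows from $\phi(a')\ge\phi(a)-40\eta$.

Since the steps are non-increasing, induction gives $\mathbb E\phi(a_{t+1})\ge\eta_t\min\{1,S_{t+1}\}/5280$ for $t<n$. Summing,
$$\mathbb ER(T)\ge\frac{S_n-1}{5280}\ge\frac{\sqrt T/24-3}{5280}.\qquad∎$$

## VII. Conclusions and Future Research

With i.i.d. losses and partial-gradient feedback, LQG and exp-concave teams can attain polylogarithmic regret without strong convexity and without a communication channel. Any coupling that stops the groups from improving separately also lets them signal to each other, and the resulting links combine at polynomial cost.

We have not determined the optimal powers of $d$ and $\log T$. In particular, we do not know whether $\mathrm{poly}(d)\log T$ is attainable uniformly over these classes. Our links rely on a common clock and a fixed distribution, so asynchronous agents and dynamical systems would need further ideas.

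## Appendix

*Proof of Lemma IV.4.* We drop the subscript $A$ from $\mu$, $L$, $\xi$ and $\Phi$. Let $\theta'$ be the given point. Start from $\mu=(1-e^{-P})\theta'$ and $L=e^{-2P}I$. The ball of radius $e^{-P}$ about $\mu$ lies in $\mathcal K_A$, and its points are within $3Pe^{-P}$ of $\theta_A$. So initially
$$\Phi(0)\le3Pe^{-P}/\tau+\Pr(\|\xi\|>e^P)\le\beta.$$

At each step, use $P^{60}$ fresh samples to estimate
$$\nabla\Phi(0)=\mathbb E[\psi_A\xi],\qquad\nabla^2\Phi(0)=\mathbb E[\psi_A(\xi\xi^\top-I)].$$
The entries have sub-exponential norm $O(1)$. By Bernstein's inequality, except with probability $P^{O(1)}e^{-P}$, the sampling errors have norm $O(P^{-28})$ and the sample mean of $\|\xi\|^2$ is at most $2P$. The oracle then adds error $O(P\delta)$. Both estimates are therefore within $\gamma/8$. Proceed as follows, noting that (3) implies $|\phi^{(k)}|\le\sqrt{k!}$ everywhere.

*Shift.* If the estimated gradient has norm above $\gamma/2$, let $e$ be its direction and replace $\mu$ by $\mu-\frac\gamma8Le$. The true derivative along $e$ is at least $3\gamma/8$. By Taylor's theorem, $\Phi(0)$ decreases by at least $\gamma^2/32$.

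*Stretch.* Otherwise, if the estimated Hessian has a unit eigenvector $e$ with eigenvalue below $2\beta$, replace $L$ by $L(I+\beta ee^\top)^{1/2}$. This raises $\log\det L$ by at least $\beta/3$. With $\zeta$ standard normal, the new value of $\Phi(0)$ is
$$\mathbb E\,\Phi(\sqrt\beta\,\zeta e)\le\Phi(0)+\tfrac\beta2\cdot3\beta+\tfrac{\sqrt{24}}{24}\cdot3\beta^2\le\Phi(0)+3\beta^2.$$

*Stop.* If neither case applies, stop. The gradient and Hessian conditions of Definition IV.2 then hold.

Whenever $\Phi(0)\le1/2$, the Gaussian gives mass at least $1/2$ to $\mathcal K_A$. Hence $\det L\le2\operatorname{vol}(\mathcal K_A)\le2(2d)^d$. So $\log\det L$ has risen by at most $4P^2$, and there have been at most $12P^2/\beta$ stretches. This in turn gives
$$\Phi(0)\le\beta+36P^2\beta\le\kappa.$$
One step cannot take $\Phi(0)$ from at most $\kappa$ to above $1/2$, so by induction these bounds hold throughout. The shifts lower $\Phi(0)$ by at most $\kappa$ in total, so there are at most $32\kappa/\gamma^2$ of them. The procedure therefore stops after $P^{O(1)}$ steps with a fitted Gaussian. ∎
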